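\documentclass[aps,pra,amsmath,amssymb,reprint,10pt]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}

\begin{document}
\title{A short proof of the catalytic entropy theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let a unitary act on a finite-dimensional system and a finite-dimensional catalyst whose reduced state must be restored exactly. Wilming [PRL 127, 260402 (2021)] proved that a target state can be approached arbitrarily well in this way if and only if its entropy is at least that of the initial state. We give a short, self-contained proof that covers the quantum and the classical theorem at once. The transition is a single permutation, obtained from the weak law of large numbers. Majorization, the Schur-Horn theorem, dephasing and the catalytic source of randomness all drop out. Exact transitions follow by convexity when the entropy increases strictly and the rank does not decrease. An appendix contains a second, independent proof, by sorting and Brouwer's fixed-point theorem, which uses neither many copies nor a clock. For mixed initial states and full-rank targets, with the dimension fixed and the nonzero eigenvalues bounded below, it improves Wilming's estimate of the catalyst size at small positive entropy gaps.
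\end{abstract}
\maketitle

Unitary dynamics preserves the spectrum of a density matrix, so on its own it connects very few states. Many more become connected with the help of a \emph{catalyst}, an auxiliary system that takes part in the dynamics and is handed back in its original state \cite{Jonathan1999,Review}, possibly correlated with the system of interest. Building on work of M\"uller \cite{Mueller2018}, Boes \emph{et al.}\ conjectured that entropy is then essentially the only obstruction \cite{Boes2019}. Wilming proved this ``catalytic entropy conjecture'' in finite dimensions, first with an arbitrarily small error on the system \cite{Wilming2021} and then in its exact form \cite{Wilming2022}.

The proof in Ref.~\cite{Wilming2021} is the simplest one we know of, and Ref.~\cite{Wilming2022} reuses its construction. It has four stages. Typicality shows that many copies $\rho^{\otimes n}$ of the initial state majorize an approximation of many copies $\rho'^{\otimes n}$ of the target. The Schur-Horn theorem realizes this majorization by a unitary followed by dephasing. A catalyst with a clock \cite{Duan2005,Shiraishi2021} transfers the unitary to a single copy. Finally, a source of randomness performs the dephasing, and one shows that it stays uncorrelated with the rest of the catalyst. The classical theorem is obtained by a further construction, in which the source of randomness is correlated with the other registers.

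Most of this work is caused by aiming at $\rho'^{\otimes n}$, which has more entropy than $\rho^{\otimes n}$ and so cannot be reached reversibly. The point of this paper is that there is no need to aim at it. Label the eigenvectors of $\rho^{\otimes n}$ by words. The clock releases one letter of a word, from a uniformly distributed position, so all that matters is how often each letter occurs. The right frequencies can be arranged by \emph{renaming} the likely words, and the entropy inequality says that there are enough names. Renaming is reversible and creates no coherences, so nothing has to be repaired afterwards.

Both remaining ingredients have a history. The clock is due to Duan, Feng, Li and Ying \cite{Duan2005} and, for correlated catalysts, to Shiraishi and Sagawa \cite{Shiraishi2021}. The counting is Shannon's \cite{Shannon1948}. Closest to our argument are two works on work extraction: Alicki and Fannes map the typical subspace of a state to that of a Gibbs state \cite{Alicki2013}, and Lipka-Bartosik and Skrzypczyk combine a many-copy unitary with the clock to minimize the mean energy of a single copy \cite{LipkaBartosik2021}. It is also known that only the single-copy marginals of the output matter \cite{Wilming2022,Ganardi2024,Ao2026,Li2026}. What we add is that a bare permutation controls the whole average marginal, for an arbitrary target of higher entropy, and that this proves the full theorem. None of these works is used as a black box.

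The main text is complete on its own. The appendix shows that, at the price of somewhat longer estimates, the counting and the clock can be avoided as well.

\emph{Setting and main result.} The system $S$ has finite dimension $d$, and $[d]=\{1,\ldots,d\}$. Logarithms are natural. We use the von Neumann entropy $H(\rho)=-\Tr[\rho\log\rho]$ and the trace distance $D(\rho,\rho')=\frac12\|\rho-\rho'\|_1$. For probability vectors the same symbols denote Shannon entropy and total variation distance.

\begin{definition}[Catalytic transitions]
Let $\epsilon\geq0$. For density matrices on $S$, the relation $\rho\to_\epsilon\rho'$ means that some finite-dimensional system $C$, state $\sigma$ on $C$ and unitary $U$ on $SC$ satisfy
\begin{align}
\Tr_S[U(\rho\otimes\sigma)U^\dagger]&=\sigma,\\
D\big(\Tr_C[U(\rho\otimes\sigma)U^\dagger],\rho'\big)&\leq\epsilon.
\end{align}
For probability vectors on $[d]$, the relation $p\to_\epsilon p'$ is defined in the same way, with a probability vector $q$ on a finite set $C$ in place of $\sigma$ and a permutation $\pi$ of $[d]\times C$ in place of $U$.
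\end{definition}

\begin{theorem}[Wilming \cite{Wilming2021}]\label{thm:main}
For any two density matrices $\rho,\rho'$ on $S$, these conditions are equivalent:
\begin{enumerate}
\item[i)] $\rho\to_\epsilon\rho'$ for every $\epsilon>0$.
\item[ii)] $H(\rho')\geq H(\rho)$.
\end{enumerate}
The same equivalence holds for probability vectors on $[d]$.
\end{theorem}

\emph{Exact transitions.} We first record that the exact transitions of Ref.~\cite{Wilming2022} follow from the statement of Theorem~\ref{thm:main} alone. The idea of removing the error by convexity comes from that paper. Here it is applied directly to the catalysts, so no uniform typicality estimate is needed.

\begin{corollary}\label{cor:exact}
If $H(\rho')>H(\rho)$ and $\operatorname{rank}\rho'\geq\operatorname{rank}\rho$, then $\rho\to_0\rho'$. The same holds for probability vectors, with rank meaning the number of nonzero entries.
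\end{corollary}
\begin{proof}
The states exactly reachable from $\rho$ form a convex set: the catalyst $\theta\sigma_1\oplus(1-\theta)\sigma_2$ and the unitary $U_1\oplus U_2$ produce the corresponding mixture of two outputs. Rotate the support of $\rho$ into that of $\rho'$ and restrict $S$ to the latter; unitaries are extended by the identity. Now $\rho'$ has full rank, so it is interior to a small full-dimensional simplex of states with entropy above $H(\rho)$. By Theorem~\ref{thm:main} there are exactly reachable states arbitrarily close to the vertices. Once they are close enough, their convex hull contains $\rho'$. The classical argument is identical.
\end{proof}

\emph{Proof of Theorem~\ref{thm:main}.} For i) $\Rightarrow$ ii) we recall the usual argument \cite{Boes2019,Wilming2021}, which is valid in both settings. The final joint state has entropy $H(\rho)+H(\sigma)$. If $\rho_\epsilon$ is its marginal on $S$, subadditivity bounds this by $H(\rho_\epsilon)+H(\sigma)$. Thus $H(\rho)\leq H(\rho_\epsilon)$, and $H(\rho_\epsilon)\to H(\rho')$ as $\epsilon\to0$.

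For ii) $\Rightarrow$ i) we use two lemmas. Given a word $w\in[d]^n$, let $t(w)$ be the probability vector of its letter frequencies,
\begin{align}
t(w)_j=\tfrac1n\,\big|\{k:w_k=j\}\big|.
\end{align}
Throughout, $X=X_1\cdots X_n$ is a word with distribution $p^{\otimes n}$.

\begin{lemma}[Renaming the likely words]\label{lemma:rename}
Let $H(p)<H(p')$ and $\epsilon>0$. For all large $n$ there is a permutation $f$ of $[d]^n$ with $D\big(\E\,t(f(X)),p'\big)\leq\epsilon$.
\end{lemma}
\begin{proof}
Fix $h$ with $H(p)<h<H(p')$ and set
\begin{align*}
A&=\{w: p^{\otimes n}(w)\geq 2\e^{-nh}\},\\
B&=\{w: p'^{\otimes n}(w)\leq \e^{-nh},\ D(t(w),p')\leq\epsilon/2\}.
\end{align*}
By the weak law of large numbers, $-\frac1n\log p^{\otimes n}(X)\to H(p)$ and $t(X)\to p$ in probability, and likewise for a word drawn from $p'^{\otimes n}$. So for large $n$ we have $p^{\otimes n}(A)\geq1-\epsilon/2$ and $p'^{\otimes n}(B)\geq1/2$. The bounds on the probabilities of single words then give
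\begin{align}
|A|\leq\tfrac12\e^{nh}\leq|B|.
\end{align}
Let $f$ be any permutation with $f(A)\subseteq B$. The distance $D(t(f(X)),p')$ is at most $\epsilon/2$ if $X\in A$ and at most $1$ otherwise. Its mean is therefore at most $\epsilon$, and the claim follows from convexity of $D$.
\end{proof}

The second lemma is the clock of Refs.~\cite{Duan2005,Shiraishi2021}. For a permutation it is just a queue: the letter held by the system joins at the back, the front letter leaves, and after every $n$ steps the whole queue is renamed.

\begin{lemma}[The queue]\label{lemma:queue}
For every permutation $f$ of $[d]^n$ we have $p\to_0\E\,t(f(X))$.
\end{lemma}
\begin{proof}
Take $C=[d]^n\times\{0,\ldots,n-1\}$ and define
\begin{align*}
\pi(x;w,k)=
\begin{cases}
(w_1;\,w_2\cdots w_nx,\,k+1),& k<n-1,\\
(w_1;\,f(w_2\cdots w_nx),\,0),& k=n-1.
\end{cases}
\end{align*}
This is a permutation, because $f$ is. Let $Y$ be distributed like $f(X)$ and let $K$ be uniform on $\{0,\ldots,n-1\}$, with $X,Y,K$ independent. For $0\leq k\leq n$ put
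\begin{align}
W_k=Y_{k+1}\cdots Y_nX_1\cdots X_k .
\end{align}
The catalyst is $(W_K,K)$. The letter $X_{K+1}$ is independent of it and has distribution $p$, so it can serve as the system.

After $\pi$ the clock is still uniform. If it shows $k\geq1$, the queue holds $W_k$. If it shows $0$, the queue holds $f(W_n)=f(X)$, which is distributed like $W_0=Y$. Hence the distribution of the catalyst is unchanged. The system now holds $Y_{K+1}$, whose distribution is $\E\,t(Y)=\E\,t(f(X))$.
\end{proof}

The two lemmas give $p\to_\epsilon p'$ for all $\epsilon>0$ whenever $H(p)<H(p')$. Suppose that $H(p)=H(p')$. If $p'$ is uniform, then $p=p'$. Otherwise, mixing an arbitrarily small amount of the uniform distribution into $p'$ raises its entropy strictly, by concavity, and the triangle inequality finishes the classical case.

Now let $\rho=\sum_ip_i\proj{e_i}$ and $\rho'=\sum_jp'_j\proj{e'_j}$ be spectral decompositions with $H(\rho)\leq H(\rho')$. Take $q$ and $\pi$ realizing $p\to_\epsilon p'$, with output $r$, and set $\sigma=\sum_cq_c\proj{c}$ and
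\begin{align}
U\ket{e_i}\ket{c}=\ket{e'_j}\ket{c'},\qquad (j,c')=\pi(i,c).
\end{align}
The final state is diagonal in a product basis. Its marginals are $\sigma$ and $\sum_jr_j\proj{e'_j}$, and the latter is at distance $D(r,p')\leq\epsilon$ from $\rho'$. This proves Theorem~\ref{thm:main}.\hfill$\square$

\emph{The classical case.} No separate construction was needed for probability vectors. In Ref.~\cite{Wilming2021} the classical catalyst carries an additional register, with up to $d^n$ values, that selects one of many permutations of $[d]^n$. Lemma~\ref{lemma:rename} shows that one permutation is enough. The word $f(X)$ has exactly the entropy of $X$, and the larger entropy of the output appears only when a single letter is separated from the rest of the word and from the clock.

\emph{Conclusion and open problems.} In finite dimensions, the catalytic entropy theorem comes down to the inequality $|A|\leq|B|$ and a queue. The resulting catalyst has dimension $nd^n$, exponential in the block length like that of Ref.~\cite{Wilming2021}. Under the assumptions stated there, the appendix gives a smaller estimate when the entropy gap is small. Lower bounds for exact transitions are known \cite{Boes2022}, but we do not know the optimal dependence on the gap. It would also be interesting to see whether the fixed-point method of the appendix extends to thermal operations.

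\appendix

\section{A catalyst without copies or a clock, and its size}

Write $\Delta=H(p')-H(p)$. Reference~\cite{Wilming2021} estimates the dimension $d_C$ of its catalyst by $\log d_C=O(\Delta^{-2}\log(1/\epsilon))$; see Ref.~\cite{Korzekwa2024} for a finite-size analysis of many-copy catalysts. Here we use a different construction. We sort the entries of $p\otimes q$, deal them into $d$ rows at the rates $p'_j$, and let a fixed-point theorem choose $q$.

The dealing order and the count of positions in it are borrowed from embezzlement \cite{vanDam2003}, and a similar order underlies Duda's asymmetric numeral systems \cite{Duda2009}. The power sums below are those of guessing inequalities \cite{Arikan1996}. That a \emph{fixed} unitary always admits an invariant auxiliary state is well known \cite{Deutsch1991}. Here the permutation depends on $q$, and it is the sorting that lets us control the output.

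\begin{proposition}\label{prop:size}
Let $0<H(p)<H(p')$, let all $p'_j$ be positive, and let $0<\epsilon\leq1$. Put $a=\max_ip_i<1$, and choose $\Lambda\geq1$ such that $|\log(p_i/p'_j)|\leq\Lambda$ whenever $p_i>0$. Then $p\to_\epsilon p'$ with a catalyst of dimension $L^2$, where
\begin{align}\label{eq:L}
L=\left\lceil\frac{2d^3}{1-a}\left(\frac{8\Lambda^2}{\epsilon\Delta^2}\right)^{2\Lambda^2/\Delta}\right\rceil .
\end{align}
The same holds for density matrices with these spectra.
\end{proposition}

If $d$ is fixed and the nonzero entries of $p$ and $p'$ are bounded below, this gives, for small $\epsilon$ and $\Delta$,
\begin{align}
\log d_C=O\!\left(\frac1\Delta\log\frac1{\epsilon\Delta}\right).
\end{align}
The proposition also yields a second proof of ii) $\Rightarrow$ i). Unless $p$ is uniform, in which case $p'=p$, a small admixture of the uniform distribution makes both $p'$ and $\Delta$ positive. The remaining case is that $p$ is concentrated on one letter $i_0$. There one takes $q=p'$ and $\pi(i,c)=(i-i_0+c \bmod d,\,c)$.

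\begin{proof}
Set $N=L^2$ and $\kappa=2d^2/(1-a)$, so that $L\geq d\kappa$. For a probability vector $v$ and real $x>0$, let $F_v(x)$ be the sum of its $\lfloor x\rfloor$ largest entries, with vectors padded by zeros. Sums over $i$ are restricted to $p_i>0$.

\emph{The catalyst.} List the cells $(j,c)\in[d]\times[N]$ in order of increasing $c/p'_j$, breaking ties in a fixed way. Given a probability vector $q$ on $[N]$, let $\mu_1\geq\mu_2\geq\cdots$ be the entries of $p\otimes q$. Write them into the cells in the listed order and call the resulting table $P$. Then rotate row $j$ cyclically to the right by $(j-1)L$ places.

The column sums of the rotated table form a probability vector that depends continuously on $q$. By Brouwer's theorem, a continuous map of a simplex into itself has a fixed point, so we can choose $q$ equal to these column sums. The rotated table is then a permutation of $p\otimes q$ that returns the catalyst exactly. It remains to show that its row sums $r_j$ are close to $p'_j$.

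\emph{All entries are small.} Each row of $P$ is nonincreasing, so $P(j,c)\leq1/L$ for $c>L$. The rotation sends the cells with $c\leq L$ to distinct columns, since $dL\leq N$. Hence $\max q\leq\mu_1+d/L$. As $\mu_1=a\max q$, we obtain
\begin{align}\label{eq:flat}
d\mu_1\leq\frac{d^2}{(1-a)L}=\frac{\kappa}{2L}.
\end{align}

\emph{Each row gets its share.} The position of $(j,c)$ in the list is at most $\sum_k cp'_k/p'_j=c/p'_j$. Therefore
\begin{align*}
P(j,c)\geq p'_j\int_{c/p'_j}^{(c+1)/p'_j}\mu_{\lceil u\rceil}\,\mathrm du .
\end{align*}
For $c=0$ the right-hand side is at most $\mu_1$. Summing over $c$ gives, for $0<x\leq N$,
\begin{align}\label{eq:row}
\sum_{1\leq c\leq x}P(j,c)\geq p'_jF_\mu(x/p'_j)-\mu_1 .
\end{align}

\emph{The catalyst has a light tail.} After the rotation, the cells with $c\leq x$ lie in at most $\lfloor x\rfloor+dL$ columns. These columns have total weight at most $F_q(x)+dL/x$, because every entry of $q$ beyond the $\lfloor x\rfloor$ largest is at most $1/x$. Moreover
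\begin{align*}
F_\mu(y)\geq\sum_ip_iF_q(p_iy),
\end{align*}
since the right-hand side is a sum of at most $y$ entries of $p\otimes q$. Now sum \eqref{eq:row} over $j$ and use \eqref{eq:flat}, $1/L\leq L/x$ and $d\leq\kappa/2$. For the tail $\tau=1-F_q$ this yields
\begin{align}\label{eq:tail}
\tau(x)\leq\sum_{i,j}p_ip'_j\,\tau\!\left(\frac{p_i}{p'_j}\,x\right)+\frac{\kappa L}{x}.
\end{align}
The inequality also holds for $x>N$, where $\tau(x)=0$.

Entropy enters at this point. Under the weights $p_ip'_j$, the quantity $\log(p_i/p'_j)$ has mean $\Delta$, so in particular $\Delta\leq\Lambda$. Take $s=\Delta/(2\Lambda^2)\leq1/(2\Lambda)$. From $\e^u\leq1+u+u^2$ for $|u|\leq1$ we get
\begin{align*}
\lambda:=\sum_{i,j}p_i^{1-s}(p'_j)^{1+s}\leq1-s\Delta+s^2\Lambda^2=1-\frac{\Delta^2}{4\Lambda^2}.
\end{align*}
Since $0\leq\tau\leq1$, the last term of \eqref{eq:tail} may be replaced by $\min\{1,\kappa L/x\}\leq(\kappa L/x)^s$. Multiplying by $x^s$, we see that $M=\sup_{x>0}x^s\tau(x)$ obeys $M\leq\lambda M+(\kappa L)^s$. As $M\leq N^s$ is finite,
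\begin{align}\label{eq:decay}
\tau(x)\leq\frac{(\kappa L/x)^s}{1-\lambda}\qquad(x>0).
\end{align}

\emph{The output.} Equation~\eqref{eq:row} at $x=N$ gives $r_j\geq p'_jF_\mu(N)-\mu_1$. Also $F_\mu(N)\geq F_q(N/d)$, because each entry of $q$ splits into $d$ entries of $p\otimes q$. With \eqref{eq:flat} and \eqref{eq:decay},
\begin{align*}
D(r,p')&=\sum_j\max\{p'_j-r_j,0\}\leq\tau(N/d)+d\mu_1\\
&\leq\frac{(d\kappa/L)^s}{1-\lambda}+\frac{\kappa}{2L}
\leq\frac{8\Lambda^2}{\Delta^2}\left(\frac{d\kappa}{L}\right)^{s}\leq\epsilon .
\end{align*}
The last two steps use $d\kappa/L\leq1$ and \eqref{eq:L}. The quantum statement follows as in the main text.
\end{proof}

\end{document}
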